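# Polylogarithmic Bicriteria Approximation of Finite-Budget Simulation Allocation under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

We study how to divide $n$ simulation replications among $k$ designs, before sampling begins, so as to minimize the probability that the best design fails to have the largest sample mean. Replications are i.i.d., but the outputs within a replication may have any joint distribution. As is customary for this problem, the planner knows which design is best and has a model of the distribution. Instead of a large deviations surrogate, we treat the probability itself, whose minimum we denote by $P^*$. For fixed $\varepsilon>0$ and any $\delta\in(0,1)$, we give a randomized algorithm, polynomial in $n$ and $1/\delta$, that allocates at most $(1+\varepsilon)n$ replications and has false selection probability $O(\log^2 n\,\log(k/\delta))\,(P^*+\delta)$. No moment, tail, or non-lattice condition is needed. The proof rests on a distribution-free inequality that compares an allocation with its neighbors. Under standard complexity hypotheses, both concessions are necessary: some power of $\log n$ is lost even with $n^2$ replications, and an almost polynomial factor is lost with only $n$.

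---

## 1. Introduction

A common use of simulation is to choose the best of several designs by running each one a number of times and comparing sample means. Optimal computing budget allocation (Chen et al. 2000) asks how the runs should be divided to make a false selection as unlikely as possible. This probability rarely has a usable formula, so it is normally replaced by a surrogate. Glynn and Juneja (2004) use its large deviations rate for independent designs, and Fu et al. (2007) treat correlated Gaussian designs. Xiong, Juneja, and Fu (n.d.) allow outputs that are both dependent and non-Gaussian, as they typically are under common random numbers. They identify the rate function, optimize it, and bound the distance from the resulting allocation to the true optimum as the budget grows with the instance held fixed.

These results leave the original finite-budget problem open. For independent sampling, Cao et al. (2023) adapt the allocation to the budget through the Bonferroni bound, and Shi, Peng, and Tuffin (2024) do so through Bahadur–Rao expansions. Under dependence, however, both the rate function and the Bonferroni bound ignore whether the inferior designs tend to overtake the best one together or separately. With many designs, this information can decide whether an allocation works at all. Minimizing the Bonferroni bound guarantees only a factor $k-1$, and we know of no polylogarithmic guarantee for general dependent outputs.

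The closest algorithmic result is that of Xie and Ahmed (2020), who approximate chance-constrained covering problems by solving a relaxation and scaling up its solution. Covering problems are monotone, and the present problem is not: Xiong, Juneja, and Fu show that giving a design more replications can worsen even the exponent. We replace monotonicity by a local property that holds for every distribution.

The paper makes the following contributions.

- We prove a comparison inequality for arbitrary joint distributions (Theorem 1). It says that, up to constants and a small additive term, the probability of false selection has no narrow peaks as a function of the competitors' sample sizes. The multiplicative constant does not depend on how many sizes are changed at once.

- We approximate the finite-budget problem within a factor $O(\log^2 n\,\log(k/\delta))$, at additive tolerance $\delta$ and with an arbitrarily small fixed percentage of extra budget (Theorem 3). Only draws from the model are required. If the model is a table of polynomially bounded integers, the tolerance can be set to the order of $P^*$ and the running time stays polynomial, even when $P^*$ is exponentially small.

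- We prove complementary hardness results (Theorem 4). Under the hypotheses stated there, for instances with $P^*\ge n^{-4}$, the best factor attainable in polynomial time is $(\log n)^{\Theta(1)}$ with extra budget and is at least $n^{1/(\log\log n)^{O(1)}}$ without it.

As in the work on static allocation cited above, the model and its best design are given. Draws from the model count as computation and are not charged to the simulation budget. Learning while sampling is a different problem; see Saad, Blanchard, and Verzelen (2023) and Li and Wan (2026). Our constants are large, so the guarantee is a statement about orders of growth. It is aimed at problems with many designs, and does not sharpen the known asymptotics for fixed $k$.

Section 2 states the problem and proves the comparison inequality. Section 3 derives the algorithm, Section 4 gives the lower bounds, and Section 5 concludes. Three proofs are deferred to the Appendix.

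## 2. Problem Formulation & a Comparison Inequality

Let $J_{ij}$ be the output of design $i$ on replication $j$. The vectors $(J_{1j},\dots,J_{kj})$, $j\ge1$, are i.i.d. with an arbitrary distribution on $\mathbb R^k$. Design 1 is the one that ought to be selected, and the designs in $\Omega=\{2,\dots,k\}$ are its *competitors*. Write $\bar J_i(t)=t^{-1}\sum_{j\le t}J_{ij}$.

An *allocation* is a vector $\mathbf n=(n_1,\dots,n_k)$ of positive integers. Its probability of false selection is

$$P_{\mathbf n}(FS)=P\Big(\max_{i\in\Omega}\bar J_i(n_i)\ge \bar J_1(n_1)\Big).$$

For a budget $n\ge k\ge2$, our benchmark is

$$P^*=\min\Big\{P_{\mathbf n}(FS):\ \sum_{i=1}^k n_i\le n\Big\}. \tag{1}$$

### 2.1 Notation

Logarithms are natural. Fix the sample size $a=n_1$ of design 1. For $i\in\Omega$ and $1\le t\le n$, define

$$W_i(t)=\sum_{j\le t}\big(J_{ij}-\bar J_1(a)\big),\qquad A_{it}=\{W_i(t)\ge0\}.$$

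False selection is then the event $\bigcup_{i\in\Omega}A_{in_i}$. The replications split into two *blocks*, $\{1,\dots,a\}$ and $\{a+1,\dots,n\}$. Let $d(t)$ be the distance from $t$ to the set $\{0,a,n\}$.

For nonnegative weights $x=(x_{it})$, put

$$F_a(x)=\max_{i\in\Omega}\sum_{t=1}^n x_{it}\mathbf 1_{A_{it}},\qquad \Phi_a(x)=E[F_a(x)]. \tag{2}$$

The function $\Phi_a$ is convex. It equals $P_{\mathbf n}(FS)$ when $x_{it}=\mathbf 1\{t=n_i\}$.

### 2.2 Comparing Neighboring Sample Sizes

The typical sign of a partial sum can change many times as the number of terms grows. Within a single scale, however, one sign always has probability bounded away from zero. Set $c=1/224$.

**Lemma 1.** *Let $\sigma\ge1$ be an integer. Arrange at least $4\sigma$ given real numbers in uniformly random order, and let $S_s$ be the sum of the first $s$. Then either $P(S_s\ge0)\ge c$ for all $\sigma\le s\le3\sigma$, or $P(S_s\le0)\ge c$ for all $\sigma\le s\le3\sigma$.*

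The proof is in the Appendix. The lemma suggests that a false selection at size $t$ is likely to persist on one side of $t$. That side depends on the data, so we require weight on both sides.

**Definition 1.** *Let $w>0$ and let $M\ge2$ be an integer. A size $t$ is $(w,M)$-supported by $x$ for competitor $i$ if either*

*(i) $x_{it}\ge w$, or*

*(ii) for some integer $\sigma\ge1$ with $3M\sigma\le d(t)$,*

$$\sum_{s=\sigma}^{3\sigma}x_{i,t-s}\ge w\qquad\text{and}\qquad\sum_{s=\sigma}^{3\sigma}x_{i,t+s}\ge w .$$

In case (ii), the size $t$ itself need not carry any weight.

**Theorem 1.** *Suppose $n_1=a$ and each $n_i$, $i\in\Omega$, is $(w,M)$-supported by $x$ for $i$. Then, for every joint distribution of the outputs,*

$$P_{\mathbf n}(FS)\le\frac{900}{w}\,\Phi_a(x)+k\,e^{-M/1500}. \tag{3}$$

**Proof:** Write $F=F_a(x)$. If $A_{in_i}$ occurs for a competitor in case (i), then $F\ge w$. These competitors therefore contribute at most $\Phi_a(x)/w$ in total. Each remaining competitor $i$ has a scale $\sigma_i$ as in case (ii).

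We may generate the data by drawing $n$ replications and then shuffling the two blocks by independent uniform permutations. Condition on the draw before the shuffle. Until the last line of the proof, probabilities refer to the shuffle alone. Now $\bar J_1(a)$ and all the $W_i(n)$ are constants, and within each block the increments of $W_i$ are fixed numbers in random order.

The block containing $n_i$ has at least $2d(n_i)\ge4\sigma_i$ elements. Apply Lemma 1 to the increments of $W_i$ in that block. Call $i$ *rising* if the first alternative holds, and *falling* otherwise. This classification does not depend on the shuffle.

*Rising competitors.* Let $\mathcal F_t$ record which replications occupy positions $1,\dots,t$. For a rising $i$, let $\lambda_{is}$, $\sigma_i\le s\le3\sigma_i$, be the weights $x_{i,n_i+s}$ normalized to sum to one, so that $x_{i,n_i+s}\ge w\lambda_{is}$. Define

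$$Q_i=\sum_s\lambda_{is}\,P\big(W_i(n_i+s)\ge W_i(n_i)\,\big|\,\mathcal F_{n_i}\big).$$

We first show that

$$P(Q_i<c/2)\le e^{-M/1500}. \tag{4}$$

Since $Ms\le d(n_i)$, the block contains $M$ disjoint pieces of length $s$ after position $n_i$. Let $N_s$ count the pieces on which the increments of $W_i$ have a nonnegative sum. Given $\mathcal F_{n_i}$, the rest of the block is uniformly ordered, so

$$MQ_i=\sum_s\lambda_{is}\,E[N_s\mid\mathcal F_{n_i}].$$

A uniformly permuted list of numbers is negatively associated (Joag-Dev and Proschan 1983). In particular, for nonnegative nonincreasing functions of disjoint sets of its entries, the expected product is at most the product of the expectations. Each piece has a nonnegative sum with probability at least $c$, so

$$E[2^{-N_s}]\le(1-c/2)^M\le e^{-cM/2}.$$

As in Hoeffding's (1963) treatment of U-statistics, Jensen's inequality gives $E[2^{-MQ_i}]\le e^{-cM/2}$. By Markov's inequality, the left side of (4) is at most $\exp\{-cM(1-\log2)/2\}$, which proves (4).

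Let $B_i=A_{in_i}\cap\{Q_i\ge c/2\}$, which belongs to $\mathcal F_{n_i}$. Order the rising competitors by increasing $n_i$, breaking ties by index. Let $E_i$ be the event that $i$ is the first for which $B_i$ occurs. The $E_i$ are disjoint, and $E_i\in\mathcal F_{n_i}$. On $E_i$ we have $W_i(n_i)\ge0$, and hence

$$F\ge w\sum_s\lambda_{is}\,\mathbf 1\{W_i(n_i+s)\ge W_i(n_i)\}.$$

It follows that

$$E[F\mathbf 1_{E_i}]\ge w\,E[Q_i\mathbf 1_{E_i}]\ge\frac{wc}{2}P(E_i).$$

Summing over the rising competitors gives

$$P\Big(\bigcup_i B_i\Big)\le\frac{2}{wc}E[F]. \tag{5}$$

*Falling competitors.* Let $\mathcal G_t$ record which replications occupy positions $t+1,\dots,n$. Because $W_i(n)$ is constant, $W_i(t)$ is $\mathcal G_t$-measurable. For a falling $i$, obtain $\lambda_{is}$ by normalizing the weights $x_{i,n_i-s}$, and set

$$Q_i=\sum_s\lambda_{is}\,P\big(W_i(n_i-s)\ge W_i(n_i)\,\big|\,\mathcal G_{n_i}\big).$$

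The proof of (4) applies to the negated increments on $M$ disjoint pieces ending at or before $n_i$ in the same block. Ordering the falling competitors by decreasing $n_i$ makes $E_i$ belong to $\mathcal G_{n_i}$, and (5) follows as before.

Finally, add the two bounds (5) and the at most $k$ exceptional probabilities (4), and remove the conditioning. Together with case (i), this gives (3), since $1+4/c=897$. □

For two designs, the theorem gives

$$P_{(a,t)}(FS)\le900\big[P_{(a,t-s)}(FS)+P_{(a,t+s)}(FS)\big]+2e^{-M/1500}$$

whenever $3Ms\le d(t)$. For many designs, the first-passage argument, which follows the pattern of Lévy's maximal inequality, keeps $k$ out of the leading term.

## 3. Solving the Finite-Budget Optimization Problem

We first relax (1) to a convex problem and show how to round its solutions. After an example, we solve the relaxation by linear programming.

### 3.1 Transformation to a Convex Problem

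For $1\le a\le n-k+1$, let

$$\mathcal X_a=\Big\{x\ge0:\ \sum_t x_{it}=1\ \ \forall i\in\Omega,\quad a+\sum_{i\in\Omega}\sum_t t\,x_{it}\le n\Big\}.$$

Every feasible allocation corresponds to a point of some $\mathcal X_a$, so

$$\min_a\min_{x\in\mathcal X_a}\Phi_a(x)\le P^*. \tag{6}$$

A solution may spread its weight over all $n$ sizes, so rounding to the heaviest size guarantees only a factor $n$. The next two lemmas locate a size that is supported with much larger $w$.

**Lemma 2.** *For $M\ge13$, the set $\{1,\dots,n\}$ can be partitioned into at most $L=5M\log n$ intervals, called windows, such that $\max I-\min I\le d(t)/M$ for every window $I$ and every $t\in I$.*

**Proof:** Make $\{a\}$ and $\{n\}$ windows. The other points form at most four intervals, on each of which $d$ is monotone with unit steps. Within each interval, group the points by the integer part of $\log d(t)/\log(1+1/M)$. These groups have the required diameter, and the number of windows is at most $6+4(M+1)\log n\le L$. □

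**Lemma 3.** *If a window $I$ satisfies $\sum_{t\in I}x_{it}\ge12w\log n$, then it contains a size that is $(w,M)$-supported by $x$ for $i$.*

**Proof:** We shrink $I$ in steps. Suppose the current interval is $\{u,\dots,u+\ell-1\}$ with $\ell\ge4$, and put $\sigma=\lfloor\ell/4\rfloor$. Consider its first $\sigma$ points and its last $\sigma$ points.

If both sets have weight at least $w$, return $t=u+\lfloor(\ell-1)/2\rfloor$. All points of the two sets lie at distances between $\sigma$ and $3\sigma$ from $t$. Moreover, $3\sigma\le\ell-1\le d(t)/M$. Thus case (ii) of Definition 1 holds.

Otherwise, delete one of the two sets whose weight is below $w$. Since $\sigma\ge\ell/7$, there can be at most $\log n/\log(7/6)\le7\log n$ deletions. If the interval is reduced to at most three points, they carry weight at least $5w\log n\ge3w$, and the heaviest satisfies case (i). □

**Theorem 2.** *Let $0<\varepsilon\le1$ and let $M\ge\max(13,3/\varepsilon)$ be an integer. Any $x\in\mathcal X_a$ can be converted in polynomial time, without reference to the distribution, into an allocation $\mathbf n$ with $\sum_i n_i\le(1+\varepsilon)n$ and*

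$$P_{\mathbf n}(FS)\le162000\,\frac{M\log^2n}{\varepsilon}\,\Phi_a(x)+k\,e^{-M/1500}.$$

**Proof:** Set $n_1=a$. For each competitor $i$, let $I_i$ be the leftmost window of weight at least $\varepsilon/(3L)$. Such a window exists because the total weight is one. This is a filtering step in the sense of Lin and Vitter (1992). Choose $n_i\in I_i$ by Lemma 3, with

$$w=\frac{\varepsilon}{36L\log n}=\frac{\varepsilon}{180M\log^2n}.$$

Theorem 1 then gives the bound on $P_{\mathbf n}(FS)$.

The windows to the left of $I_i$ have total weight at most $\varepsilon/3$, so $\sum_t tx_{it}\ge(1-\varepsilon/3)\min I_i$. Since $d(t)\le t$, Lemma 2 gives $n_i\le(1+1/M)\min I_i$. Hence

$$n_i\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\sum_t t\,x_{it}\le(1+\varepsilon)\sum_t t\,x_{it}.$$

Summing over $i$ completes the proof. □

### 3.2 Example

The objective (2) uses the joint behavior of the competitors. The following example shows that this is necessary, even for Gaussian outputs.

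**Example 1.** Call a deterministic allocation rule *pairwise* if it uses the distribution only through the laws of the pairs $(J_{1j},J_{ij})$. Maximizing the rate function and minimizing the Bonferroni bound are pairwise rules.

Fix $K\ge1$ and let $r=k-1\to\infty$. Put $m=\lfloor\sqrt r\rfloor$, $n=3r$, and $\Delta^2=(\log r)/(12K)$. Design 1 is $N(0,1)$ and is independent of the competitors, each of which is $N(-\Delta,1)$. The competitors in a set $S$ of size $m$ are independent of each other and of the rest. The remaining competitors have identical outputs.

Give $r$ replications to design 1, $m$ to each member of $S$, and one to every other design. For large $r$, this shows that

$$P^*\le\tfrac12e^{-\Delta^2/4}+m\,e^{-m\Delta^2/4}\le r^{-1/(48K)}.$$

Now give a pairwise rule the larger budget $Kn$. Its allocation does not depend on $S$, and at least $r/2$ competitors receive at most $6K$ replications each. Choose $S$ among these. Each member of $S$ has a nonnegative sample mean with probability at least $r^{-1/4-o(1)}$, so some member has one with probability tending to 1. Design 1 has a negative sample mean with probability $1/2$.

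Thus the pairwise rule errs with probability at least $1/2-o(1)$, despite having $K$ times the budget. By Theorem 3 below, with $\delta=r^{-1/(48K)}$, our allocation has error tending to zero with budget $(1+\varepsilon)n$.

### 3.3 Numerical Procedure

A *path* is a realization of the first $n$ replications of all designs. We attach a weight $\gamma$ to each sampled path so as to allow importance sampling. For direct sampling, $\gamma=1$.

**Algorithm for the Finite-Budget Problem.**

- **Step 1.** For each $a\le n-k+1$, draw $N$ independent weighted paths $(\omega_r,\gamma_r)$.
- **Step 2.** For each $a$, minimize $N^{-1}\sum_r\gamma_ry_r$ over $x\in\mathcal X_a$ and $y$, subject to
$$y_r\ge\sum_t x_{it}\mathbf 1_{A_{it}}(\omega_r)\qquad\text{for all } i\in\Omega,\ r\le N.$$
- **Step 3.** Keep the pair $(a,x)$ with the smallest value.
- **Step 4.** Round $x$ as in Theorem 2, with $M=\lceil3/\varepsilon+1500\log(k/\delta)\rceil$.
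- **Return** the resulting allocation.

Step 2 is a linear program. We may also force some of its variables $x_{it}$ to be zero, discarding any $a$ for which it becomes infeasible.

**Lemma 4.** *Suppose that an optimal allocation remains feasible, and that $0\le\gamma\le B$ for some $B\ge\delta$. Suppose also that $\gamma F_a(x)$ has mean $\Phi_a(x)$ for every $x\ge0$ with the prescribed zeros. If*

$$N\ge\frac B\delta\Big(kn\log\frac{2Bn}{\delta}+\log\frac{2n}{\beta}\Big),$$

*then with probability at least $1-\beta$, the pair kept in Step 3 satisfies $\Phi_a(x)\le4P^*+5\delta$.*

The proof is in the Appendix.

Call an instance *tabulated* if its distribution is given as a finite list of integer output vectors with rational probabilities. Its *size* is the bit length of the list, plus $n$, plus the largest absolute output. The empirical distribution of a pilot study with integer outputs is of this form. We can now state the main result.

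**Theorem 3.** *There is an absolute constant $C$ such that the following holds for all $n\ge k\ge2$ and $\varepsilon,\beta\in(0,1)$, with*

$$\rho(\delta)=\frac{C\log^2n}{\varepsilon}\Big(\frac1\varepsilon+\log\frac k\delta\Big).$$

*(i) Let the joint distribution be arbitrary, and let $\delta\in(0,1)$. Using a number of draws and arithmetic operations polynomial in $n$, $1/\varepsilon$, $1/\delta$, and $\log(1/\beta)$, the algorithm returns an allocation with $\sum_in_i\le(1+\varepsilon)n$. With probability at least $1-\beta$,*

$$P_{\mathbf n}(FS)\le\rho(\delta)\,(P^*+\delta).$$

*(ii) For a tabulated instance, an allocation with $\sum_in_i\le(1+\varepsilon)n$ can be found in time polynomial in the size, $1/\varepsilon$, and $\log(1/\beta)$, such that with probability at least $1-\beta$,*

$$P_{\mathbf n}(FS)\le4\rho(P^*)\,P^*.$$

*The right side is read as zero when $P^*=0$.*

**Proof:** For (i), sample directly and apply Lemma 4 with $B=1$. The choice of $M$ gives $ke^{-M/1500}\le\delta$, so Theorem 2 yields

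$$P_{\mathbf n}(FS)\le162000\,\frac{M\log^2n}{\varepsilon}\,(4P^*+5\delta)+\delta\le\rho(\delta)(P^*+\delta). \tag{7}$$

For (ii), we use the sampling scheme of Karp, Luby, and Madras (1989) for unions of rare events. The event $A_{it}$ says that the independent integers

$$aJ_{ij}\mathbf 1\{j\le t\}-tJ_{1j}\mathbf 1\{j\le a\},\qquad j=1,\dots,n,$$

have a nonnegative sum. Their partial sums are polynomially bounded. A backward recursion therefore computes the conditional probability of $A_{it}$ from each partial sum at each step. This gives $P(A_{it})$, and it lets us draw a path conditionally on $A_{it}$, one replication at a time.

Let $\delta$ be the minimum of $\max_iP(A_{in_i})$ over allocations with budget at most $n$. To compute it, try every $a$ and every value $P(A_{it})$ as a threshold, and give each competitor the least size that meets the threshold. The union bound gives

$$\delta\le P^*\le k\delta.$$

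If $\delta=0$, return the minimizing allocation.

Otherwise, for each $a$, call $(i,t)$ *admissible* if $P(A_{it})\le k\delta$, and force $x_{it}=0$ for all other pairs. An optimal allocation remains feasible. The sum $Z$ of the admissible probabilities is at most $k^2n\delta$.

Choose an admissible pair with probability $P(A_{it})/Z$, and draw a path conditionally on $A_{it}$. Let $H\ge1$ be the number of admissible events that occur on this path. The path has density $H/Z$ with respect to the original law, and $F_a(x)$ vanishes where no admissible event occurs. Hence the weight $\gamma=Z/H$ makes $\gamma F_a(x)$ unbiased. If $Z=0$, take $\gamma=0$.

Lemma 4 now applies with $B=k^2n\delta$, so a polynomial $N$ suffices and (7) holds. The claim follows from $\delta\le P^*$ and $\log(k/\delta)\le2\log(k/P^*)$. □

The proof of part (i) uses only exchangeability of the first $n$ replications. If whole paths can be drawn, it therefore also covers a mixture of models with a common best design, and sampling without replacement from a pool of at least $n$ scenarios.

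## 4. Complexity Analysis

Theorem 3 exceeds the budget slightly and loses a factor in the probability. We now show that neither concession can be dropped. An algorithm *achieves factor* $\rho$ if, with probability at least $2/3$, its output satisfies $P_{\mathbf n}(FS)\le\rho P^*$.

**Theorem 4.** *There are constants $\kappa_1,\kappa_2>0$ for which the following statements hold, even on tabulated instances with $P^*\ge n^{-4}$ in which design 1 has the unique largest mean.*

*(i) Suppose $n^2$ replications may be allocated. No polynomial-time algorithm achieves a constant factor unless $\mathrm{NP}=\mathrm{RP}$. None achieves factor $(\log n)^{\kappa_1}$ for all large $n$, unless 3SAT formulas of size $q$ can be decided in randomized time $q^{O(\log\log q)}$.*

*(ii) Suppose at most $n$ replications may be allocated. Under the randomized exponential time hypothesis, no polynomial-time algorithm achieves factor $n^{1/(\log\log n)^{\kappa_2}}$ for all large $n$.*

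The proof is in the Appendix. On these same instances, Theorem 3 achieves factor $O(\log^3n)$ with one percent more budget.

The difficulty comes from dependence, as the next result shows.

**Proposition 1.** *If the designs are independent and their marginal distributions are tabulated, factor $e/(e-1)$ is achievable in polynomial time within the budget $n$.*

**Proof:** Let $Y=\bar J_1(n_1)$ and $g(y)=\sum_{i\in\Omega}P(\bar J_i(n_i)\ge y)$. By independence, the conditional probability of false selection given $Y$ lies between $(1-1/e)\min(1,g(Y))$ and $\min(1,g(Y))$. Since $g$ is nonincreasing,

$$E[\min(1,g(Y))]=\min_{y}\Big\{P(Y<y)+\sum_{i\in\Omega}P\big(\bar J_i(n_i)\ge Y\ge y\big)\Big\},$$

where $y$ ranges over $+\infty$ and the polynomially many values of $Y$. For fixed $n_1$ and $y$, the expression in braces is separable in $n_2,\dots,n_k$. Its terms can be computed by convolution, and dynamic programming over the budget minimizes it exactly. □

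## 5. Conclusions

We have shown that the finite-budget static allocation problem admits a polylogarithmic approximation, with a small amount of extra budget, under any dependence between the designs. The comparison inequality takes the place of the monotonicity and concavity that dependent sampling destroys, and it requires nothing of the output distribution. The hardness results show that a guarantee of this form is the most that can be expected in general.

Two questions remain. When $P^*$ is polynomially small, the optimal power of $\log n$ is only located between $\kappa_1$ and 3. When $P^*$ is much smaller, we do not know whether the factor $\log(1/P^*)$ is needed.

## Appendix

This appendix contains the proofs of Lemmas 1 and 4 and of Theorem 4.

**Proof of Lemma 1:** Changing all signs if necessary, assume $P(S_{4\sigma}\ge0)\ge1/2$. Condition on the unordered collection of the first $4\sigma$ numbers, and put

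$$T=S_s-\frac{s}{4\sigma}S_{4\sigma}.$$

It suffices to show that $T\ge0$ with conditional probability at least $1/112$. We use the standard fourth moment argument.

Let $m_2$ and $m_4$ be the second and fourth central moments of the $4\sigma$ numbers. If $m_2=0$, then $T=0$. Otherwise, let $u=\min(s,4\sigma-s)$, so that $\sigma\le u\le2\sigma$. Up to sign, $T$ is a sum of $u$ centered numbers drawn without replacement. Thus

$$E[T^2]=u\,m_2\,\frac{4\sigma-u}{4\sigma-1}\ge\frac{u\,m_2}{2}.$$

The expectation of a convex function of such a sum is at most its value under sampling with replacement (Hoeffding 1963, Theorem 4). Since $m_4\le4\sigma m_2^2$,

$$E[T^4]\le u\,m_4+3u^2m_2^2\le7u^2m_2^2 .$$

Hölder's inequality gives $(E|T|)^2\ge E[T^2]^3/E[T^4]$. Because $E[T]=0$, the Cauchy–Schwarz inequality gives $(E|T|)^2\le4E[T^2]P(T>0)$. Therefore

$$P(T>0)\ge\frac{E[T^2]^2}{4E[T^4]}\ge\frac1{112}.\qquad\square$$

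**Proof of Lemma 4:** Let $\hat\Phi_a(x)$ be the sample average of $\gamma F_a(x)$. This is the function minimized in Step 2.

A random variable $G\in[0,1]$ satisfies $E[e^{-G}]\le e^{-E[G]/2}$ and $E[e^{G}]\le e^{2E[G]}$. Take $G=\gamma F_a(x)/B$, where $x$ has the prescribed zeros and row sums at most one. By Markov's inequality, each of

$$\Phi_a(x)\le2\hat\Phi_a(x)+2\delta,\qquad \hat\Phi_a(x)\le2\Phi_a(x)+\delta$$

fails with probability at most $e^{-N\delta/B}$.

Apply the first inequality to every $a$ and every such $x$ whose entries are multiples of $\delta/(Bn)$. There are at most $n(2Bn/\delta)^{kn}$ of these pairs. Apply the second to one optimal allocation. With probability at least $1-\beta$, all these inequalities hold.

Let $(a,x)$ be the pair kept in Step 3, and round $x$ down to a grid point $x'$. Then $0\le\gamma F_a(x)-\gamma F_a(x')\le\delta$, and so

$$\Phi_a(x)\le\Phi_a(x')+\delta\le2\hat\Phi_a(x)+3\delta\le2(2P^*+\delta)+3\delta.\qquad\square$$

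**Proof of Theorem 4(i):** We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form).

*There is $\kappa\in(0,1]$ such that, for every integer $r\ge1$, a 3SAT formula of size $q$ can be transformed in time $q^{O(r)}$ into a biregular bipartite graph $(U,V,E)$ with maps $\pi_e:\{1,\dots,R\}\to\{1,\dots,R\}$, $e\in E$, where $R=7^r$. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $R^{-\kappa}$ of the edges.*

*A covering problem.* This step follows Lund and Yannakakis (1994). Create a competitor $(e,z)$ for every $e\in E$ and $z\in\{0,1\}^R$. Create $2R$ *levels*, a left one and a right one for each label $b$, and number them $0,\dots,2R-1$. The levels contain weighted *scenarios*:

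- The left level for $b$ contains $(u,b)$, of weight $1/|U|$, for each $u\in U$.
- The right level for $b$ contains $(v,b)$, of weight $1/|V|$, for each $v\in V$.
- Every level also contains a dummy scenario of weight $R$.

The total weight is at most $D=4R^2$.

A competitor $(e,z)$ with $e=(u,v)$ is *attached* to exactly one scenario in each level. In the left level for $b$, this is $(u,b)$ if $z_{\pi_e(b)}=1$. In the right level for $b$, it is $(v,b)$ if $z_b=0$. In all other cases it is the dummy. A *cover* is a set of scenarios that contains an attached scenario of every competitor.

A labeling that satisfies every edge gives a cover of weight 2. Conversely, a cover without dummies gives label sets $L_u$ and $L_v$ with $\pi_e(L_u)\cap L_v\ne\emptyset$ on every edge. Indeed, if this intersection were empty, a vector $z$ equal to 0 on $\pi_e(L_u)$ and to 1 on $L_v$ would leave $(e,z)$ uncovered. In particular, every cover weighs at least 2.

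If a cover without dummies weighs $g$, biregularity shows that $|L_u|+|L_v|$ averages $g$ over the edges. At least half of the edges then have $|L_u||L_v|\le g^2$. Choosing labels at random from these sets satisfies an expected fraction at least $1/(2g^2)$ of the edges. Thus, for an unsatisfiable formula, every cover, with or without dummies, weighs at least $R^{\kappa/2}/2$.

*The distribution.* Put $k=1+|E|2^R$, $n=kD^{2R}$, and $\theta=n^{-4}$. Design 1 always outputs 0. On each replication, a scenario of level $\ell$ and weight $h$ occurs with probability $\theta hD^{-\ell}$, and these outcomes are mutually exclusive. With the remaining probability, no scenario occurs.

Competitors attached to the scenario that occurs output $D^{\ell+1}-2$, or $n^2$ if $\ell$ is the top level. All other competitor outputs are $-1$. The probability that any scenario occurs is at most $\theta D\le n^{-3}/2$, so every competitor has a negative mean. The instance has size polynomial in $n$.

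Define the level of a sample size $t\le n^2$ to be $\min(\lfloor\log_Dt\rfloor,2R-1)$. Suppose exactly one scenario occurs, at replication $j$. A competitor of size $t$ then causes a false selection exactly when it is attached to that scenario, $j\le t$, and the level of $t$ is at most the level of the scenario.

*From allocations to covers.* Given an allocation with sizes at most $n^2$, select for each competitor its attached scenario at the level of its size. This produces a cover, of weight $g$, say.

For a scenario of level $\ell$ and weight $h$ in this cover, consider the event that it occurs once among the first $D^\ell$ replications and that no other occurrence of any scenario takes place among the first $n^2$. This event has probability at least $\theta h/2$ and forces a false selection. These events are disjoint, so

$$P_{\mathbf n}(FS)\ge\theta g/2. \tag{8}$$

In particular, $P^*\ge n^{-4}$.

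*From covers to allocations.* Given a cover of weight 2, choose a covering scenario for each competitor and assign that competitor the size $D^\ell$, where $\ell$ is the scenario's level. Give design 1 one replication. The total is at most $n$.

Two or more scenarios occur among the first $n$ replications with probability at most $(n\theta D)^2\le\theta$. A lone scenario of level $\ell$ causes a false selection only within the first $D^\ell$ replications if it belongs to the cover, and only within the first $D^{\ell-1}$ if it does not. Since the total weight is at most $D$,

$$P^*\le\theta+2\theta+\theta=4\theta.$$

*Conclusion.* By (8), an algorithm achieving factor $\rho$ produces a cover of weight at most $8\rho$ whenever the formula is satisfiable. If $\rho<R^{\kappa/2}/16$, this decides satisfiability with one-sided error.

For constant $\rho$, a constant $r$ suffices and $n$ is polynomial in $q$. For the second assertion, choose $r$ so that $\log q\le R<7\log q$. Then $\log n=O(\log q\log\log q)$, so $\log n\le R^2$ for large $q$. We may take $\kappa_1=\kappa/8$. □

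**Proof of Theorem 4(ii):** Manurangsi (2017) proves the following by a reduction from 3SAT.

*There is $\kappa>0$ such that, under the exponential time hypothesis, no polynomial-time algorithm, given a graph on $q$ vertices and an integer $K$, distinguishes the case in which there is a $K$-clique from the case in which every $K$ vertices span at most $\eta\binom K2$ edges, where $\eta=q^{-1/(\log\log q)^\kappa}$.*

The randomized hypothesis excludes randomized algorithms in the same way.

Let the graph have $m$ edges. We may assume $K\ge2$ and $m\ge\binom K2$. Create one competitor per edge, and put $\theta=(2m)^{-2}$. Design 1 always outputs 0. On each replication at most one vertex is marked, each non-isolated vertex having probability $\theta$. Edges at the marked vertex output 0, and all other edges output $-1$.

Set $n=1+2m-\binom K2$. Every feasible allocation gives exactly one replication to at least $\binom K2$ edges. Let $S$ be the set of endpoints of the edges that receive one replication. Any other edge can tie design 1 only if vertices are marked on both of the first two replications, which has probability at most $\theta$. Hence

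$$\theta|S|\le P_{\mathbf n}(FS)\le\theta(|S|+1),$$

and $P^*\ge\theta\ge n^{-4}$.

If there is a $K$-clique, give its edges one replication each and the other edges two. This shows $P^*\le\theta(K+1)$, so an algorithm achieving factor $\rho$ produces $|S|\le3\rho(K-1)$.

In the other case, averaging over the $K$-subsets of $S$ gives $\binom K2\big/\binom{|S|}2\le\eta$. Thus $|S|\ge(K-1)/\sqrt\eta$ for every feasible allocation.

The two cases are therefore distinguished whenever $\rho<1/(3\sqrt\eta)$. Since $n\le q^2$, we may take $\kappa_2=\kappa+1$. □

## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* **45** 501-555.

Cao, Z., H. Wang, E.P. Chew, H. Li, K.C. Tan. 2023. A budget-adaptive allocation rule for optimal computing budget allocation. arXiv:2304.02377.

Chen, C.H., J. Lin, E. Yücesan, S.E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* **10** 251-270.

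Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* **45** 634-652.

Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* **19** 101-111.

Glynn, P., S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the Winter Simulation Conference*. 577-585.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13-30.

Joag-Dev, K., F. Proschan. 1983. Negative association of random variables, with applications. *Annals of Statistics* **11** 286-295.

Karp, R.M., M. Luby, N. Madras. 1989. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms* **10** 429-448.

Li, Z., Y. Wan. 2026. Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

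Lin, J.H., J.S. Vitter. 1992. ε-approximations with minimum packing constraint violation. *Proceedings of the ACM Symposium on Theory of Computing*. 771-782.

Lund, C., M. Yannakakis. 1994. On the hardness of approximating minimization problems. *Journal of the ACM* **41** 960-981.

Manurangsi, P. 2017. Almost-polynomial ratio ETH-hardness of approximating densest k-subgraph. *Proceedings of the ACM Symposium on Theory of Computing*. 954-961.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* **27** 763-803.

Saad, E.M., G. Blanchard, N. Verzelen. 2023. Covariance adaptive best arm identification. arXiv:2306.02630.

Shi, X., Y. Peng, B. Tuffin. 2024. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

Xie, W., S. Ahmed. 2020. Bicriteria approximation of chance-constrained covering problems. *Operations Research* **68** 516-533.

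Xiong, X., S. Juneja, M.C. Fu. n.d. Asymptotically optimal simulation allocation under dependent sampling. Manuscript.
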